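# Selection of Wardrop Flows by Risk Aversion in Large Bernoulli Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a large congestion game whose players are active independently with small probabilities, each equilibrium load is approximately Poisson, with a mean given by a Wardrop equilibrium. The *joint* law of the loads depends on the strategy flows, which Wardrop's conditions leave undetermined, and it may fail to converge. We ask whether a slight aversion to the Poisson fluctuations determines this law. We assume that every resource costs more with two users than with one, that a growth condition holds, and that the players share a smooth disutility whose first $\kappa$ derivatives are positive at zero, where $\kappa$ is the size of the largest strategy. We prove that, when the stakes $\theta>0$ are small, the limit Poisson game has a unique equilibrium law. As $\theta\to0$, this law converges to a limit that does not depend on the disutility. The limit is obtained by minimizing the mean of Rosenthal's potential, then its variance, then its third moment, and so on. In general it differs from the maximum-entropy solution. In a finite game with participation probabilities at most $u$, the joint law of any $k\le\kappa$ loads, at any Nash equilibrium, is within $O(\theta+u/\theta^{k-1})$ of this limit in total variation. Both terms are tight. Uniqueness can fail if the stakes are large or if one of the derivatives is negative.

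*MSC classification:* Primary 91A14; secondary 91A07, 90B20, 91B16.

## 1. Introduction

The equilibrium model of Wardrop [23] predicts how much traffic uses each road, but not which routes this traffic follows. Cominetti, Scarsini, Schröder, and Stier-Moses [6] gave the model a stochastic foundation. They considered *Bernoulli congestion games*, in which many players of unit weight show up with small probabilities, and proved that each equilibrium load converges to a Poisson variable. The means of these variables form a Wardrop equilibrium for suitably averaged costs.

In this setting the indeterminacy of route flows becomes an indeterminacy of the loads themselves, because the covariance of the counts on two roads equals the flow that uses both. To illustrate, consider a network with two stages in series. Each stage has an upper edge with cost $c(n)=n$ and a lower edge with cost $c(n)=n+2$, and the expected demand is $4$. In the Poisson limit each upper edge has mean load $3$ and each lower edge has mean load $1$. On the routes upper–upper, upper–lower, lower–upper, and lower–lower, every flow

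$$(2+z,\;1-z,\;1-z,\;z),\qquad 0\le z\le 1, \tag{1}$$

is an equilibrium. The counts on the two lower edges are independent if $z=0$ and identical if $z=1$. The usual remedy in traffic assignment is to maximize entropy, which gives $z=1/4$.

The Poisson limit contains a selection mechanism of its own. Travel times remain random, and the risk of a route depends on exactly the correlations that are undetermined. Risk-neutral players ignore them, but players who are even slightly risk averse do not. This leads to our question. *Does a small amount of risk aversion determine the joint law of the loads, and does the outcome depend on the players' utility function?*

Under the assumptions below, the law is determined and its limit is the same for all admissible utility functions. In (1) the selected value is $z=0$.

### 1.1. Our Contribution

Players minimize the expectation of $\phi(\theta L)$, where $L$ is their realized cost and $\theta$ measures the stakes. Let $\kappa$ be the largest size of a strategy. We assume that $c_e(1)<c_e(2)$ for all resources, that the costs and $\phi$ satisfy a growth condition, and that $\phi'(0),\dots,\phi^{(\kappa)}(0)$ are positive. The strategy sets are arbitrary and the costs may be nonlinear. Our main results are the following.

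(a) Minimizing in turn the first $\kappa$ moments of Rosenthal's potential singles out one joint law of the loads, which we call *canonical* (Theorem 1).

(b) For small $\theta>0$, all equilibria of the Poisson game induce the same joint law, and this law is within $O(\theta)$ of the canonical one. Both laws are Lipschitz in the demands (Theorem 2).

(c) For small $\theta>0$, at every Nash equilibrium of a Bernoulli game with participation probabilities at most $u$, the law of any $k\le\kappa$ loads is within $O(\theta+u/\theta^{k-1})$ of its canonical counterpart (Theorem 3).

(d) Neither term in (c) can be improved (Example 2 and Theorem 4). Thus dependence of order $k$ is selected when $u=o(\theta^{k-1})$, and in general not otherwise.

(e) Uniqueness can fail for large stakes (Example 3). If some $\phi^{(k)}(0)$ is negative, it fails for all small stakes on a series-parallel network (Theorem 5).

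The proofs treat each *set* of resources contained in a strategy as a new resource. A set of size $k$ enters the players' costs with weight $\theta^{k-1}$. Its cost depends only on the flows through its subsets, and increases with the flow through the set itself. One stability estimate for such triangular systems gives both (b) and (c).

### 1.2. Related Literature

The closest work is [6], which treats risk-neutral players. There the individual loads have unique limits, whereas the strategy flows converge only along subsequences. The expectation of Rosenthal's potential [20] is an exact potential for risk-neutral Bernoulli games [7]. It is the first of our $\kappa$ objectives. Poisson games are due to Myerson [15]. Poisson demands also appear in traffic assignment [5], where Wen et al. [24] proved uniqueness of the link flow distributions. The fact that the joint law of link counts identifies Poisson route flows underlies Vardi's network tomography [22].

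Entropy maximization as a rule for choosing route flows goes back to Rossi et al. [21]; see also Bar-Gera et al. [3]. It is the limit of logit equilibria as perception errors vanish, and Li et al. [13] derived it from a learning dynamics. Lu and Nie [14] studied the stability of route flows selected by an auxiliary objective. Our selection uses neither perception errors nor an objective chosen by the modeler.

Risk-averse routing with exogenous noise on the edges was studied by Ordóñez and Stier-Moses [18] and by Nikolova and Stier-Moses [17]. Cominetti and Torrico [8] showed that, with independent edge delays, exponential utility leads back to an additive Wardrop model. In such a model route flows remain undetermined. Angelidakis et al. [1] considered risk-averse Bernoulli players on parallel edges, where a strategy consists of one resource. Equilibrium models in which random flows generate the travel time correlations were formulated by Nakayama and Watling [16] and by Prakash et al. [19]. We are not aware of earlier uniqueness or selection theorems of the kind proved here.

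Our sign condition is a local, finite-order form of the mixed risk aversion of Caballé and Pomansky [4]. The parity construction in Section 6 is akin to the lotteries that Eeckhoudt and Schlesinger [9] use to interpret the signs of utility derivatives. Hierarchical selection by vanishing perturbations is a classical theme in optimization [2]. Our two outside tools are Hoffman's error bound [10] and Le Cam's convolution argument for Poisson approximation [12].

### 1.3. Organization of the Paper

Section 2 defines the games and Section 3 constructs the canonical law. Sections 4 and 5 prove convergence for Poisson and Bernoulli games, respectively. Section 6 deals with tightness and Section 7 concludes. Appendix A proves the stability estimate, and Appendix B proves two facts about Poisson variables.

## 2. Risk-Averse Congestion Games: Definitions and Notations

We fix a finite set $\mathscr E$ of resources, with weakly increasing costs $c_e:\{1,2,\dots\}\to[0,\infty)$, and a finite set $\mathscr T$ of types. Type $t$ has a nonempty set $\mathscr S_t$ of strategies, each a nonempty subset of $\mathscr E$. The largest size of a strategy is $\kappa$.

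We write $\mathbf 1_s$ for the incidence vector of $s$, $\|\cdot\|$ for the $\ell_1$ norm, and $\rho_{\mathsf{TV}}$ for total variation distance. With $\mathbb N=\{0,1,\dots\}$ and $n\in\mathbb N^{\mathscr E}$, we put $|n|=\max_e n_e$.

### 2.1. Preferences

All players share a disutility $\phi\in C^{\kappa+1}([0,\infty))$, normalized by $\phi(0)=0$ and $\phi'(0)=1$. For stakes $\theta\in(0,1]$ let $\phi_\theta(z)=\phi(\theta z)/\theta$. Risk neutrality corresponds to $\phi_0(z)=z$. A player who uses $s$ while the others generate the load vector $n$ suffers

$$\psi^\theta_s(n)=\phi_\theta\Big(\sum_{e\in s}c_e(1+n_e)\Big).$$

Let $\bar c(\ell)=\sum_e c_e(\ell)$. The following two conditions are assumed throughout.

- **(H1)** $c_e(1)<c_e(2)$ for all $e\in\mathscr E$.
- **(H2)** There are $a,b\ge1$ such that, for all $\ell\ge1$, we have $\bar c(\ell)\le ba^\ell$ and $|\phi^{(j)}(z)|\le ba^\ell$ whenever $0\le j\le\kappa+1$ and $0\le z\le\bar c(\ell)$.

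The third condition will be invoked explicitly.

- **(H3)** $\phi^{(k)}(0)>0$ for $k=1,\dots,\kappa$.

Condition (H2) is automatic for bounded costs. Both (H2) and (H3) hold for $\phi(z)=\mathrm e^z-1$ with costs of at most linear growth, and for $\phi(z)=((1+z)^p-1)/p$, $p\ge\kappa$, with polynomial costs.

For an interpretation, suppose that a unit of cost is worth $\theta$ units of money to a player with wealth $W$ and utility $U$. Then $\phi(z)=(U(W)-U(W-z))/U'(W)$, and (H3) says that the derivatives of $U$ at $W$ alternate in sign. This expresses risk aversion, prudence [11], and their higher-order analogues. It holds for exponential, logarithmic, and concave power utilities.

### 2.2. Flows, Overlaps, and Poisson Games

We fix $d_{\max}$ and consider only demands $d=(d_t)\ge0$ with $\sum_t d_t\le d_{\max}$. The letter $K$ denotes positive constants that may change from line to line. They depend only on the strategy sets, the costs, $\phi$, and $d_{\max}$.

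Let $\mathscr F(d)$ be the set of flows $y=(y_{t,s})\ge0$ with $\sum_{s\in\mathscr S_t}y_{t,s}=d_t$. Under the probability $\mathsf P_y$, the variables $Y_{t,s}\sim\mathsf{Poisson}(y_{t,s})$ are independent and the load vector is $X=\sum_{t,s}Y_{t,s}\mathbf 1_s$. We write $\mathsf E_y$ and $\mathscr L_y$ for the corresponding expectation and law, and $X_F=(X_e)_{e\in F}$.

Let $\mathscr A$ be the family of nonempty sets contained in some strategy. The letters $A$ and $B$ always range over $\mathscr A$. For any vector $v=(v_{t,s})$, the *overlap* on $A$ is

$$x_A(v)=\sum_t\ \sum_{s\in\mathscr S_t:\,s\supseteq A}v_{t,s},$$

and $x(v)=(x_A(v))_{A\in\mathscr A}$. The overlaps $x_e(y)$ on singletons are the mean loads. Using the generating function of each $Y_{t,s}$, we obtain for $z_e>-1$

$$\log\mathsf E_y\prod_e(1+z_e)^{X_e}=\sum_{t,s}y_{t,s}\Big(\prod_{e\in s}(1+z_e)-1\Big)=\sum_A x_A(y)\prod_{e\in A}z_e. \tag{2}$$

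Hence the law of $X$, the vector $x(y)$, and the total flows $\sum_t y_{t,s}$ on the strategies determine one another. If distinct types have disjoint strategy sets, as distinct origin-destination pairs in a directed network do, they also determine $y$.

In a Poisson game, an active player sees the loads of the others distributed as $X$ [15]. Her expected disutility from $s$ is therefore

$$C^\theta_s(y)=\mathsf E_y[\psi^\theta_s(X)].$$

A flow $y\in\mathscr F(d)$ is a *Poisson equilibrium* if $y_{t,s}>0$ implies $C^\theta_s(y)\le C^\theta_{s'}(y)$ for all $s'\in\mathscr S_t$. For $\theta=0$ these are the Wardrop equilibria for the costs $\breve c_e(x)=\mathsf E[c_e(1+\mathsf{Poisson}(x))]$ of [6].

### 2.3. Bernoulli Congestion Games

A Bernoulli game has finitely many players. Player $i$ has type $t_i$, is active with probability $u_i$, and draws her strategy from a distribution $\sigma_i$ on $\mathscr S_{t_i}$. All these draws are independent. We put

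$$u=\max_i u_i,\qquad d_t=\sum_{i:t_i=t}u_i,\qquad y_{t,s}=\sum_{i:t_i=t}u_i\sigma_i(s).$$

Let $X$ be the load vector of the active players, and $Z^i$ that of the active players other than $i$. Their laws and expectations carry the subscript $\sigma$. The profile $\sigma$ is a (Bayesian) *Nash equilibrium* if each $\sigma_i$ is supported on minimizers of $s\mapsto\mathsf E_\sigma[\psi^\theta_s(Z^i)]$ over $\mathscr S_{t_i}$.

Let $\Delta_ef(n)=f(n+\mathbf 1_{\{e\}})-f(n)$ and $\Delta_B=\prod_{e\in B}\Delta_e$. We need two standard facts in the following form.

**Lemma 1.** *Let $f:\mathbb N^{\mathscr E}\to\mathbb R$ satisfy $|f(n)|\le\beta r^{|n|}$, with $r\ge1$.*

(a) *The map $y\mapsto\mathsf E_y[f(X)]$ is smooth. If $y$ and $y+v$ are flows, then for $\tau\in[0,1]$*
$$\frac{\mathrm d}{\mathrm d\tau}\mathsf E_{y+\tau v}[f(X)]=\sum_B x_B(v)\,\mathsf E_{y+\tau v}[\Delta_Bf(X)].$$

(b) *If a profile $\sigma$ of a Bernoulli game has expected flow $y$, then $\mathsf E_\sigma[f(X)]$ and every $\mathsf E_\sigma[f(Z^i)]$ are within $K_r\beta u$ of $\mathsf E_y[f(X)]$. The constant $K_r$ depends only on $r$ and $d_{\max}$.*

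*Proof.* See Appendix B. ∎

If $f$ depends only on the coordinates in $F$, only the sets $B\subseteq F$ contribute in (a). Taking indicator functions and integrating, we get

$$\rho_{\mathsf{TV}}\big(\mathscr L_y(X_F),\mathscr L_{y'}(X_F)\big)\le2^\kappa\sum_{B\subseteq F}|x_B(y')-x_B(y)|. \tag{3}$$

## 3. Canonical Wardrop Flows

Rosenthal's potential is $R(n)=\sum_eR_e(n_e)$, where $R_e(\ell)=\sum_{j=1}^{\ell}c_e(j)$. Under $\mathsf P_y$ the potential $R(X)$ is a random variable, and we minimize its moments one after the other:

$$W_0=\mathscr F(d),\qquad W_k=\operatorname*{argmin}_{y\in W_{k-1}}\mathsf E_y[R(X)^k]\quad(k=1,\dots,\kappa).$$

The mean is constant on $W_1$, so the second step minimizes the variance. The elements of $W_\kappa$ are called *canonical flows*. Their definition does not involve $\phi$. Put

$$\mu_A(y)=\mathsf E_y\prod_{e\in A}c_e(1+X_e),\qquad \nu_A(y)=\mathsf E_y\prod_{e\in A}\big(c_e(2+X_e)-c_e(1+X_e)\big).$$

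Restricting the second expectation to the event $X=0$ and using (H1), we have

$$\nu_A(y)\ge m_0:=\mathrm e^{-d_{\max}}\min_{B}\prod_{e\in B}\big(c_e(2)-c_e(1)\big)>0. \tag{4}$$

A *direction of order $k$* at a flow $y$ is a vector $q=(q_{t,s})$ such that

- $\sum_sq_{t,s}=0$ for all $t$;
- $x_B(q)=0$ whenever $|B|<k$;
- $q_{t,s}\ge0$ whenever $y_{t,s}=0$.

**Theorem 1.** *The set $W_1$ consists of the Wardrop equilibria for the costs $\breve c_e$. There is a unique vector $x^*=x^*(d)$ such that, for all $k\le\kappa$,*

$$W_k=\{y\in\mathscr F(d):x_A(y)=x^*_A\text{ whenever }|A|\le k\}\ne\varnothing. \tag{5}$$

*In particular, all canonical flows induce the same law $\pi^*$ of $X$. If $y^*$ is canonical and $q$ is a direction of order $k$ at $y^*$, then*

$$\sum_{|A|=k}\mu_A(y^*)\,x_A(q)\ge0. \tag{6}$$

*Proof.* Expand $R^k$ into products $R_{e_1}\cdots R_{e_k}$. The operator $\Delta_B$ annihilates such a product unless every element of $B$ occurs among $e_1,\dots,e_k$. Therefore $\Delta_BR^k=0$ if $|B|>k$, and $\Delta_BR^k(n)=k!\prod_{e\in B}c_e(1+n_e)$ if $|B|=k$.

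We prove (5) by induction, the case $k=0$ being trivial. Suppose it holds for $k-1$, so that $W_{k-1}$ is a nonempty polytope. Let $y$ and $y+v$ belong to it, and put $\Phi(\tau)=\mathsf E_{y+\tau v}[R(X)^k]$. Since $x_B(v)=0$ for $|B|<k$, two applications of Lemma 1(a) give

$$\Phi'(\tau)=k!\sum_{|A|=k}\mu_A(y+\tau v)\,x_A(v),\qquad \Phi''(\tau)=k!\sum_{|A|=k}\nu_A(y+\tau v)\,x_A(v)^2. \tag{7}$$

If $x_A(v)=0$ for all $|A|=k$, then $\Phi$ is constant. Otherwise $\Phi$ is strictly convex by (4). Hence the minimizers, which exist by compactness, share their overlaps of size $k$, and every element of $W_{k-1}$ with these overlaps is a minimizer. This proves (5).

If $q$ is a direction of order $k$ at $y^*$, then $y^*+\tau q\in W_{k-1}$ for small $\tau>0$. As $y^*\in W_k$, formula (7) yields (6). Finally, $\mathsf E_y[R(X)]$ is convex on $\mathscr F(d)$ and has partial derivatives $\sum_{e\in s}\breve c_e(x_e(y))$, so its optimality conditions are those of Wardrop. ∎

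## 4. Convergence of Risk-Averse Poisson Games

### 4.1. Graded Costs

The costs $C^\theta_s$ are not additive over resources. They are, however, additive over sets of resources. Define

$$G^\theta_A(n)=\int_{\prod_{e\in A}[0,\,c_e(1+n_e)]}\phi^{(|A|)}\Big(\theta\sum_{e\in A}\xi_e\Big)\mathrm d\xi,\qquad g^\theta_A(y)=\mathsf E_y[G^\theta_A(X)].$$

Note that $g^0_A=\phi^{(|A|)}(0)\,\mu_A$. By (H2) and the mean value theorem, for $\theta\in[0,1]$,

$$|G^\theta_A(n)|\le\big(ba^{1+|n|}\big)^{\kappa+2},\qquad |G^\theta_A(n)-G^0_A(n)|\le\theta\big(ba^{1+|n|}\big)^{\kappa+2}. \tag{8}$$

**Lemma 2.** *Let $\theta\in[0,1]$, with the convention $0^0=1$. Then*

$$\psi^\theta_s=\sum_{A\subseteq s}\theta^{|A|-1}G^\theta_A,\qquad C^\theta_s=\sum_{A\subseteq s}\theta^{|A|-1}g^\theta_A, \tag{9}$$

*where $|g^\theta_A|\le K$ and $|g^\theta_A-g^0_A|\le K\theta$. Moreover, for any two flows $y,y'$ there are numbers $J_{AB}$ and $\bar\nu_A\ge m_0$ such that*

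$$g^\theta_A(y')-g^\theta_A(y)=\sum_{B\subseteq A}J_{AB}\,x_B(y'-y), \tag{10}$$

*with $|J_{AB}|\le K$ and $|J_{AA}-\phi^{(|A|)}(0)\,\bar\nu_A|\le K\theta$.*

*Proof.* Let $D_zh=h(\cdot+z)-h$. For numbers $z_e\ge0$, the shift by $\sum_{e\in s}z_e$ is the operator $\prod_{e\in s}(I+D_{z_e})$. Expanding this product and using $\phi_\theta(0)=0$, we get

$$\phi_\theta\Big(\sum_{e\in s}z_e\Big)=\sum_{A\subseteq s}\Big(\prod_{e\in A}D_{z_e}\Big)\phi_\theta(0)=\sum_{A\subseteq s}\int_{\prod_{e\in A}[0,z_e]}\phi_\theta^{(|A|)}\Big(\sum_{e\in A}\xi_e\Big)\mathrm d\xi.$$

Since $\phi_\theta^{(k)}(z)=\theta^{k-1}\phi^{(k)}(\theta z)$, this gives (9).

The variable $|X|$ is at most a Poisson variable of mean at most $d_{\max}$. Thus (8) bounds the expectations of $G^\theta_A$ and of its differences $\Delta_BG_A^\theta$ by $K$ in absolute value. It bounds those of $G^\theta_A-G^0_A$ and of its differences by $K\theta$.

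Put $y_\tau=y+\tau(y'-y)$. Since $G_A^\theta$ depends only on the coordinates in $A$, Lemma 1(a) gives (10) with $J_{AB}=\int_0^1\mathsf E_{y_\tau}[\Delta_BG^\theta_A(X)]\,\mathrm d\tau$. Finally, $\mathsf E_{y_\tau}[\Delta_AG^0_A(X)]=\phi^{(|A|)}(0)\,\nu_A(y_\tau)$, so we can take $\bar\nu_A=\int_0^1\nu_A(y_\tau)\,\mathrm d\tau$. ∎

We say that strategy costs $C=(C_s)$ are *$(\theta,m,M)$-graded* if $C_s=\sum_{A\subseteq s}\theta^{|A|-1}g_A$, where for every pair of flows the functions $g_A$ satisfy (10) with $|J_{AB}|\le M$ and $J_{AA}\ge m$. Under (H3), Lemma 2 shows that $C^\theta$ is graded for all small $\theta$, with constants $m,M>0$ that do not depend on $\theta$.

Write $\langle C(y),q\rangle=\sum_{t,s}C_s(y)q_{t,s}$. For graded costs and a direction $q$ of order $k$,

$$\langle C(y),q\rangle=\sum_{|A|\ge k}\theta^{|A|-1}g_A(y)\,x_A(q). \tag{11}$$

The incentive to move along $q$ is therefore at most of order $\theta^{k-1}$, and we need a notion of approximate equilibrium that respects these scales. Given $\alpha,\eta\ge0$, call $y$ an *$(\alpha,\eta)$-equilibrium* for $C$ if

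$$\langle C(y),q\rangle\ge-\big(\alpha\theta^{k-1}+\eta\big)\|q\| \tag{12}$$

for all $k=1,\dots,\kappa$ and all directions $q$ of order $k$ at $y$.

If every used strategy is within $\eta$ of the minimum cost for its type, then $y$ is a $(0,\eta)$-equilibrium. Indeed, subtracting these minima does not change $\langle C(y),q\rangle$, and $q$ can be negative only on used strategies. In particular, exact equilibria satisfy (12) for all $\alpha,\eta\ge0$.

**Proposition 1.** *Let $m,M>0$. There are $\theta_1,K>0$, depending only on $m$, $M$, and the strategy sets, with the following property. Let $C$ be $(\theta,m,M)$-graded with $0<\theta\le\theta_1$, and let $y\in\mathscr F(d)$ and $y'\in\mathscr F(d')$ be $(\alpha,\eta)$-equilibria for $C$. Then, for all $A$,*

$$|x_A(y')-x_A(y)|\le K\Big(\|d'-d\|+\alpha+\frac{\eta}{\theta^{|A|-1}}\Big).$$

*Proof.* See Appendix A. ∎

### 4.2. Uniqueness and Selection

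**Theorem 2.** *Assume* (H1)–(H3). *There are $\theta_0,K>0$ such that the following hold for all $\theta\in(0,\theta_0]$ and all demands $d,d'$ of total at most $d_{\max}$.*

(a) *Poisson equilibria in $\mathscr F(d)$ exist. They all have the same overlaps $x^\theta(d)$, and hence induce the same law $\pi^\theta$ of $X$.*

(b) *$\|x^\theta(d)-x^*(d)\|\le K\theta$ and $\rho_{\mathsf{TV}}(\pi^\theta,\pi^*)\le K\theta$.*

(c) *$\|x^\theta(d)-x^\theta(d')\|\le K\|d-d'\|$, and the same bound holds for $x^*$.*

*Proof.* Choose $\theta_0$ so that $C^\theta$ is $(\theta,m,M)$-graded and Proposition 1 applies for all $\theta\in(0,\theta_0]$.

(a) Since $C^\theta$ is continuous, existence follows from Kakutani's theorem. Uniqueness of the overlaps is Proposition 1 with $d'=d$ and $\alpha=\eta=0$.

(b) Let $y^*$ be canonical and let $q$ be a direction of order $k$ at $y^*$. By (11) and Lemma 2,

$$\langle C^\theta(y^*),q\rangle\ge\theta^{k-1}\phi^{(k)}(0)\sum_{|A|=k}\mu_A(y^*)\,x_A(q)-K\theta^k\|q\|.$$

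The first term on the right is nonnegative by (6) and (H3). So $y^*$ is a $(K\theta,0)$-equilibrium. Comparing it with a Poisson equilibrium through Proposition 1 gives the first bound, and (3) gives the second.

(c) Apply Proposition 1 with $\alpha=\eta=0$. Then let $\theta\to0$ and use (b). ∎

### 4.3. Affine Costs and Examples

For affine costs, the canonical flows solve a sequence of quadratic programs.

**Proposition 2.** *Let $c_e(1+\ell)=c_e(1)+\lambda_e\ell$ with $\lambda_e>0$, and put $\lambda_A=\prod_{e\in A}\lambda_e$.*

(a) *If $\phi(z)=\mathrm e^z-1$, the Poisson equilibrium law is unique for every $\theta>0$.*

(b) *The canonical flows are obtained from $W_1$ by minimizing $\sum_{|A|=k}\lambda_Ax_A^2$ successively for $k=2,\dots,\kappa$.*

*Proof.* Take $\phi(z)=\mathrm e^z-1$ in both parts, and let $\lambda^\theta_A=\prod_{e\in A}\big((\mathrm e^{\theta\lambda_e}-1)/\theta\big)$. Players rank strategies by the certainty equivalents $\widetilde C_s=\theta^{-1}\log(1+\theta C^\theta_s)$. By (2), with $z_e=\mathrm e^{\theta\lambda_e}-1$ on $s$ and $z_e=0$ elsewhere,

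$$\widetilde C_s(y)=\sum_{e\in s}c_e(1)+\sum_{A\subseteq s}\theta^{|A|-1}\lambda^\theta_A\,x_A(y). \tag{13}$$

(a) The costs (13) form the gradient in $y$ of $\sum_ec_e(1)x_e+\frac12\sum_A\theta^{|A|-1}\lambda^\theta_Ax_A^2$. This function is strictly convex in $x$, and the equilibria are its minimizers.

(b) By strict convexity, the sets produced by the quadratic programs have the form (5), with some vector $\tilde x$ in place of $x^*$. Let $\tilde y$ belong to the last set. For $\theta\le1$ the costs (13) are graded with constants independent of $\theta$, and $|\lambda^\theta_A-\lambda_A|\le K\theta$. As in the proof of Theorem 2(b), the Wardrop conditions and the optimality conditions of the quadratic programs make $\tilde y$ a $(K\theta,0)$-equilibrium for $\widetilde C$. Proposition 1 gives $x^\theta\to\tilde x$ as $\theta\to0$. Hence $\tilde x=x^*$. ∎

**Example 1.** For the flows (1), the objective with $k=2$ is $(2+z)^2+2(1-z)^2+z^2=6+4z^2$. The canonical flow is $(2,1,1,0)$, whereas the maximum-entropy flow is $(9/4,3/4,3/4,1/4)$. At the canonical flow the four route costs have variances $10,6,6,2$. Thus, in the limit of vanishing risk aversion, the least risky route is the one that carries no flow.

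**Example 2.** Take two parallel edges with $c_1(n)=n+1$ and $c_2(n)=2n$, unit demand, and $\phi(z)=\mathrm e^z-1$. By (13), the equilibrium load on the second edge is $1/(2+\mathrm e^\theta)$, while its canonical value is $1/3$. The rate in Theorem 2(b) is therefore exact.

**Example 3.** With nonlinear costs, large stakes can destroy uniqueness even under exponential utility. Take $\phi(z)=\mathrm e^z-1$, $\theta=1$, and a large number $D$. The resources are $o$ and $e_i,e_i'$ for $i=1,2,3$, with

$$c_{e_i}(1+\ell)=\log(1+\mathrm e^{-4D}4^\ell),\qquad c_{e'_i}(1+\ell)=\ell\log\tfrac32,\qquad c_o(1+\ell)=D+\tfrac{11}2+\tfrac{\ell}{D}.$$

Conditions (H1)–(H3) hold. For each $i$ there is a captive type with demand $D$ and the single strategy $s_i=\{e_i,e_i'\}$. There is also a flexible type with demand $1$, which chooses between $s_i$ and $s_i'=\{o\}\cup\{e_j:j\ne i\}$. Let $V(s)=1+C^1_s$ be the expected exponential of the cost of $s$.

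If each flexible type uses $s_i$, then $X_{e_i}=X_{e_i'}\sim\mathsf{Poisson}(D+1)$, and

$$V(s_i)=\mathrm e^{(D+1)/2}+\mathrm e^{D+5}<\mathrm e^{D+11/2}\le V(s_i').$$

If each flexible type uses $s_i'$, then $X_{e_i'}\sim\mathsf{Poisson}(D)$, and $X_{e_i}$ exceeds it by an independent $\mathsf{Poisson}(2)$ variable. Hence $V(s_i)\ge\mathrm e^{-4D}\mathrm e^{5D}\mathrm e^{6}=\mathrm e^{D+6}$. Let $N\sim\mathsf{Poisson}(3)$ be the number of flexible players. Averaging over the captive players first, we get

$$V(s_i')\le\mathrm e^{D+11/2}\,\mathsf E\big[\mathrm e^{N/D}(1+\mathrm e^{-D}4^N)^2\big].$$

The last expectation tends to $1$ as $D\to\infty$, by dominated convergence. For large $D$ both flows are therefore equilibria, and even their mean loads differ.

## 5. Convergence of Risk-Averse Bernoulli Games

We now return to finitely many players. Their participation probabilities may differ, and equilibria may be mixed and asymmetric. We denote by $\pi^\theta_F$ and $\pi^*_F$ the marginals of $\pi^\theta$ and $\pi^*$ on $F$.

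**Theorem 3.** *Assume* (H1)–(H3) *and let $\theta\in(0,\theta_0]$. Let $\sigma$ be a Nash equilibrium of a Bernoulli game with total expected demand at most $d_{\max}$, and let $\pi^\theta$ and $\pi^*$ correspond to its expected demands. For a nonempty set $F\subseteq\mathscr E$ and $k=\min\{|F|,\kappa\}$,*

$$\rho_{\mathsf{TV}}\big(\mathscr L_\sigma(X_F),\pi^\theta_F\big)\le K\frac{u}{\theta^{k-1}},\qquad \rho_{\mathsf{TV}}\big(\mathscr L_\sigma(X_F),\pi^*_F\big)\le K\Big(\theta+\frac{u}{\theta^{k-1}}\Big).$$

*Proof.* Let $y$ be the expected flow of $\sigma$. By (8), (9), and Lemma 1(b), we have $|\mathsf E_\sigma[\psi^\theta_s(Z^i)]-C^\theta_s(y)|\le Ku$ for all $i$ and $s$. If $y_{t,s}>0$, then $s$ is a best response for some player of type $t$. It is therefore within $Ku$ of the minimum of $C^\theta(y)$ over $\mathscr S_t$. So $y$ is a $(0,Ku)$-equilibrium, and Proposition 1 gives

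$$|x_B(y)-x^\theta_B|\le Ku\,\theta^{1-|B|}\le Ku\,\theta^{1-k}\qquad\text{for all }B\subseteq F.$$

Lemma 1(b), applied to indicator functions, also gives $\rho_{\mathsf{TV}}(\mathscr L_\sigma(X),\mathscr L_y(X))\le Ku$. The first bound now follows from (3) and the triangle inequality. The second follows from Theorem 2(b). ∎

Combining Theorem 3 with Theorem 2(c) and (3), we obtain convergence along whole sequences.

**Corollary 1.** *Assume* (H1)–(H3). *Consider Bernoulli games with stakes $\theta_n>0$, maximal participation probabilities $u_n$, and expected demands $d^n\to d$ of total at most $d_{\max}$. Let $X^n$ be the load vectors in arbitrary Nash equilibria, and let $\pi^\theta$ and $\pi^*$ correspond to $d$.*

(a) *If $\theta_n\equiv\theta\le\theta_0$ and $u_n\to0$, the law of $X^n$ converges to $\pi^\theta$ in total variation.*

(b) *If $\theta_n\to0$ and $u_n=o(\theta_n^{k-1})$ for some $1\le k\le\kappa$, the law of $X^n_F$ converges to $\pi^*_F$ in total variation whenever $|F|\le k$. If $k=\kappa$, the law of the whole vector $X^n$ converges to $\pi^*$.*

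## 6. Tightness of the Rates and of the Sign Condition

Fix $k\ge2$. The *$k$-stage network* consists of $k$ pairs of parallel edges in series, with one type, unit demand, and costs $c_e(n)=\min\{n,2\}$. Here $\kappa=k$, and (H1)–(H2) hold for every normalized $\phi\in C^{k+1}$.

Identify the paths with the elements of $\{-1,1\}^k$, and let $\chi(s)$ be the product of the entries of $s$. Consider the flows

$$y_s(\tau)=2^{-k}\big(1+\tau\chi(s)\big),\qquad -1\le\tau\le1.$$

Their overlaps on sets of size less than $k$ do not depend on $\tau$. We say that we *flip* a stage when we exchange its two edges. The flow $y(\tau)$ is invariant under flipping an even number of stages, and $y(0)$ is the only flow invariant under all flips. Consequently $y(0)$ is the canonical flow, and it is a Poisson equilibrium for every $\theta$. Under (H3), it follows that $\pi^\theta=\pi^*$ for small $\theta>0$. By (10),

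$$g^\theta_A(y(\tau))-g^\theta_A(y(0))=\begin{cases}0&\text{if }|A|<k,\\ 2^{-k}\tau\chi(s)J_{ss}&\text{if }A=s\text{ is a path.}\end{cases} \tag{14}$$

**Theorem 4.** *For the $k$-stage network there are $\gamma,\theta_2>0$ with the following property. Let $\theta\in[0,\theta_2]$ and let $N\ge1$ be an integer. The Bernoulli game with $2^{k-1}N$ players, each active with probability $u=2^{1-k}/N$, has a pure Nash equilibrium $\sigma$ such that, for some path $F$,*

$$\rho_{\mathsf{TV}}\big(\mathscr L_\sigma(X_F),\pi^*_F\big)\ge\gamma\min\Big\{1,\frac{u}{\theta^{k-1}}\Big\}.$$

*For $\theta=0$ the minimum is read as $1$.*

*Proof.* Place $N(1+\tau\chi(s))/2$ players on each path $s$, where $\tau\ge0$ belongs to the grid $1,\,1-2/N,\,1-4/N,\dots$. The expected flow is $y(\tau)$, and the law of $X$ is invariant under flipping an even number of stages.

Let $s\ne s'$ be paths. Given $A\subsetneq s$, let $A'$ be the set of edges of $s'$ in the same stages. Some even set of flips maps $A$ to $A'$, because a stage not met by $A$ can be used to correct the parity. Hence $\mathsf E_\sigma[G^\theta_A(X)]=\mathsf E_\sigma[G^\theta_{A'}(X)]$.

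For the full paths, Lemma 1(b) and (14) show that $\mathsf E_\sigma[G^\theta_s(X)]$ is within $K(u+\tau)$ of $g^\theta_s(y(0))$, which does not depend on $s$. By (9),

$$\big|\mathsf E_\sigma[\psi^\theta_{s'}(X)]-\mathsf E_\sigma[\psi^\theta_s(X)]\big|\le K\theta^{k-1}(u+\tau). \tag{15}$$

Now let player $i$ use $s$. The probability $p$ that $Z^i_e=0$ is the same for all $e\in s$, and $p\ge1/2$ because $\mathsf E_\sigma[Z^i_e]\le1/2$. Also $|\phi_\theta(z)-z|\le K\theta$ on $[0,2k]$. Conditioning on whether $i$ is active, we get for every path $s''$

$$\mathsf E_\sigma[\psi^\theta_{s''}(X)]-\mathsf E_\sigma[\psi^\theta_{s''}(Z^i)]=u\,\mathsf E_\sigma\big[\psi^\theta_{s''}(Z^i+\mathbf 1_s)-\psi^\theta_{s''}(Z^i)\big]=u\big(p\,|s\cap s''|+O(\theta)\big).$$

Apply this to $s''=s$ and $s''=s'$. Since $|s\cap s'|\le k-1$ and $\theta^{k-1}\le\theta$, inequality (15) gives a constant $K_0$ such that

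$$\mathsf E_\sigma[\psi^\theta_{s'}(Z^i)]-\mathsf E_\sigma[\psi^\theta_s(Z^i)]\ge\frac u2-K_0\big(\theta u+\theta^{k-1}\tau\big). \tag{16}$$

Let $\gamma_0=\min\{1,1/(4K_0)\}$, $\theta_2=2^{-k-1}\gamma_0$, and $\bar\tau=\min\{1,\gamma_0u\theta^{1-k}\}$. By (16), the profile is a Nash equilibrium whenever $\theta\le\theta_2$ and $0\le\tau\le\bar\tau$. Choose the largest grid value $\tau\le\bar\tau$. If $\bar\tau=1$, then $\tau=1$. Otherwise $\bar\tau\ge2^{k+1}u$, while the grid spacing is $2^ku$. In both cases $\tau\ge\bar\tau/2$.

Finally, let $F$ be a path whose opposite path has $\chi=-1$. Only the players on that opposite path avoid $F$. Using $1-u\le\mathrm e^{-u}$, we obtain

$$\mathsf P_\sigma(X_F=0)\le\exp\big(-1+2^{-k}(1-\tau)\big),\qquad \mathsf P_{y(0)}(X_F=0)=\exp\big(-1+2^{-k}\big).$$

These probabilities differ by at least $\mathrm e^{-1}2^{-k}\tau$, so we may take $\gamma=\mathrm e^{-1}2^{-k-1}\gamma_0$. ∎

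**Remark 1.** For $\theta=0$, inequality (16) shows that all the profiles above are equilibria. Taking $N$ even and alternating between $\tau=0$ and $\tau=1$ produces a sequence of risk-neutral equilibria whose joint laws do not converge, already for $k=2$.

The same network shows why derivatives of every order up to $\kappa$ appear in (H3).

**Theorem 5.** *If $\phi^{(k)}(0)<0$, then for all sufficiently small $\theta>0$ the $k$-stage network has at least three Poisson equilibria with different laws. If $\phi$ is a polynomial of degree less than $k$, it has a continuum of them for every $\theta$.*

*Proof.* By symmetry, $C^\theta_s(y(\tau))$ depends on $s$ only through $\chi(s)$, and $C^\theta_s(y(0))$ does not depend on $s$. By (9) and (14),

$$C^\theta_s(y(\tau))=C^\theta_s(y(0))+\theta^{k-1}2^{-k}\tau\chi(s)J_{ss}.$$

If $\phi^{(k)}(0)<0$, Lemma 2 gives $J_{ss}<0$ for small $\theta$. For $\tau=\pm1$, the used paths are those with $\tau\chi(s)=1$, and these are then the cheapest. So $y(-1)$, $y(0)$, and $y(1)$ are equilibria. If $\phi^{(k)}\equiv0$, then $G^\theta_s\equiv0$ for all paths $s$, and every $y(\tau)$ is an equilibrium. Different values of $\tau$ give different laws by (2). ∎

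In particular, convexity of $\phi$ does not suffice. For $\phi(z)=z+z^2$, the joint law is undetermined on the three-stage network.

## 7. Conclusions and Perspectives

Under (H1)–(H3), the fluctuations that survive in the Poisson limit resolve the indeterminacy of Wardrop flows. Expected costs fix the mean loads, risk aversion fixes the covariances, prudence fixes the dependence of third order, and so on. In the limit of small stakes, the outcome depends on the signs of these attitudes but not on their intensities. The mechanism relies on random participation. In a weighted game without it, costs at a pure profile are deterministic, so an increasing disutility leaves the pure equilibria unchanged.

Three questions remain open. First, we assumed a common attitude to risk. If attitudes vary across types, a set of resources no longer has a single cost, and our argument does not apply. Second, (H1) excludes resources with constant costs. Third, our constants depend on the instance through Hoffman's bound and through (4), and we have not tried to optimize them. Sharper values for large networks and demands would be needed to compare the canonical law with traffic counts.

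## Appendix A. Stability of Graded Equilibria – Proofs

Write $w\sqsubseteq v$ if each coordinate of $w$ lies between $0$ and the corresponding coordinate of $v$. This relation is transitive, and $w\sqsubseteq v$ implies $v-w\sqsubseteq v$.

We use Hoffman's theorem [10] in the following form. For every matrix $P$ there is a constant $K_P$ such that, whenever the polyhedron $\{p:Pp\le z\}$ is nonempty, every point $v$ is within distance $K_P\|(Pv-z)^+\|$ of it.

**Lemma 3.** *For every matrix $L$ there is a constant $K_L$ such that every vector $v$ admits $w\sqsubseteq v$ with $Lw=Lv$ and $\|w\|\le K_L\|Lv\|$.*

*Proof.* The polyhedron $\{p:Lp=0,\ p\sqsubseteq v\}$ contains $0$, and its constraint matrix does not depend on $v$. The point $v$ can violate only the constraints $Lp=0$. By Hoffman's theorem, the polyhedron contains a point $p$ with $\|v-p\|\le K_L\|Lv\|$. Take $w=v-p$. ∎

*Proof of Proposition 1.* In this proof the constants depend only on $m$, $M$, and the strategy sets. Assume $\theta\le1$, and put

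$$v=y'-y,\qquad H_0=\|d'-d\|,\qquad H_j=\sum_{|A|=j}|x_A(v)|\quad(1\le j\le\kappa).$$

Let $L_j$ be the linear map that sends a vector to its sums over each type and its overlaps of size at most $j$. Then $\|L_jv\|=H_0+\dots+H_j$.

*Step 1: extracting a direction of order $k$.* Fix $k\in\{1,\dots,\kappa\}$ and let $S=H_0+\dots+H_{k-1}$. Lemma 3 gives $w\sqsubseteq v$ with $L_{k-1}(v-w)=0$ and $\|w\|\le KS$. A second application gives $q\sqsubseteq v-w$ with $L_kq=L_k(v-w)$ and

$$\|q\|\le KQ,\qquad\text{where } Q=\|L_kq\|=\sum_{|A|=k}|x_A(q)|.$$

For $|A|=k$ we have $x_A(v)=x_A(q)+x_A(w)$. Therefore

$$|x_A(v)-x_A(q)|\le KS\quad(|A|=k),\qquad H_k\le Q+KS. \tag{17}$$

Since $L_{k-1}q=0$ and $q\sqsubseteq y'-y$, the vector $q$ is a direction of order $k$ at $y$, and $-q$ is a direction of order $k$ at $y'$.

*Step 2: an inequality at each level.* Add the inequalities (12) for these two directions and divide by $\theta^{k-1}$. By (10) and (11),

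$$\sum_{|A|\ge k}\theta^{|A|-k}\,x_A(q)\sum_{B\subseteq A}J_{AB}\,x_B(v)\le2\big(\alpha+\eta\theta^{1-k}\big)\|q\|. \tag{18}$$

If $|A|=k$, then (17) shows that the inner sum differs from $J_{AA}x_A(q)$ by at most $KS$. If $|A|=\ell>k$, then

$$\theta^{\ell-k}\Big|\sum_{B\subseteq A}J_{AB}\,x_B(v)\Big|\le M\theta^{\ell-k}\sum_{j=1}^{\ell}H_j\le M\Big(S+\theta H_k+\sum_{j>k}\theta^{j-k}H_j\Big).$$

We also have $|x_A(q)|\le\|q\|\le KQ$ for all $A$. Hence (18) and the Cauchy–Schwarz inequality imply

$$\frac{m}{|\mathscr A|}Q^2\le\sum_{|A|=k}J_{AA}\,x_A(q)^2\le KQ\Big(S+\theta H_k+\sum_{j>k}\theta^{j-k}H_j+\alpha+\eta\theta^{1-k}\Big).$$

Thus $Q$ is at most a constant times the last parenthesis, trivially so if $Q=0$. By (17), the same is true of $H_k$. For $\theta$ below a suitable constant, the term $\theta H_k$ can be absorbed into the left side. We obtain a constant $K_1$ such that, for all $k$ and every $\beta>H_0+\alpha$,

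$$H_k\le K_1\Big(\sum_{1\le j<k}H_j+\sum_{j>k}\theta^{j-k}H_j+\beta+\eta\theta^{1-k}\Big). \tag{19}$$

*Step 3: solving the system.* Let $\Lambda=4K_1+1$, require also $\theta\le\Lambda^{-2}$, and define the positive weights

$$\omega_k=\beta\Lambda^{k-1}+\eta(\Lambda\theta)^{1-k}.$$

They satisfy $\Lambda\le\omega_{k+1}/\omega_k\le1/(\Lambda\theta)$. Hence $\omega_j\le\Lambda^{j-k}\omega_k$ for $j<k$, and $\theta^{j-k}\omega_j\le\Lambda^{k-j}\omega_k$ for $j>k$. Moreover, $\beta+\eta\theta^{1-k}\le\Lambda^\kappa\omega_k$. With $\zeta=\max_{1\le k\le\kappa}H_k/\omega_k$, inequality (19) gives

$$\zeta\le K_1\Big(\frac{2\zeta}{\Lambda-1}+\Lambda^\kappa\Big)=\frac\zeta2+K_1\Lambda^\kappa.$$

It follows that $H_k\le2K_1\Lambda^\kappa\omega_k\le2K_1\Lambda^{2\kappa}(\beta+\eta\theta^{1-k})$. Letting $\beta$ decrease to $H_0+\alpha$ completes the proof. ∎

## Appendix B. Poisson Derivatives and Poisson Approximation

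*Proof of Lemma 1.* (a) Summing over the possible values $\ell_{t,s}\in\mathbb N$ of the variables $Y_{t,s}$, we have

$$\mathsf E_y[f(X)]=\mathrm e^{-\sum_{t,s}y_{t,s}}\sum_{\ell}f\Big(\sum_{t,s}\ell_{t,s}\mathbf 1_s\Big)\prod_{t,s}\frac{y_{t,s}^{\ell_{t,s}}}{\ell_{t,s}!}.$$

By the growth bound on $f$, this power series converges everywhere. Termwise differentiation shows that the partial derivative in $y_{t,s}$ is $\mathsf E_y[f(X+\mathbf 1_s)-f(X)]$. The shift by $\mathbf 1_s$ is the operator $\prod_{e\in s}(I+\Delta_e)$, so this derivative equals $\sum_{B\subseteq s}\mathsf E_y[\Delta_Bf(X)]$. Multiplying by $v_{t,s}$ and summing gives the formula.

(b) We follow Le Cam's method [12], with a weighted norm. For signed measures $\xi$ on $\mathbb N^{\mathscr E}$, let $\|\xi\|_r=\sum_nr^{|n|}|\xi(n)|$. This norm is submultiplicative under convolution. With $\delta_n$ the unit mass at $n$, put

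$$Q_j=u_j\sum_s\sigma_j(s)\,(\delta_{\mathbf 1_s}-\delta_0).$$

Then $\|Q_j\|_r\le hu_j$, where $h=r+1$. The law $\mathscr L_y(X)$ is the convolution of the measures $\exp(Q_j)$, the exponential being taken with respect to convolution. The law $\mathscr L_\sigma(X)$ is the convolution of the measures $\delta_0+Q_j$. To obtain $\mathscr L_\sigma(Z^i)$, replace the $i$-th of these by $\delta_0$.

In each case the $j$-th factor has norm at most $\mathrm e^{hu_j}$. Furthermore,

$$\|\exp(Q_j)-\delta_0-Q_j\|_r\le\tfrac12h^2u_j^2\,\mathrm e^{hu_j},\qquad \|\exp(Q_i)-\delta_0\|_r\le hu_i\,\mathrm e^{hu_i}.$$

Replacing the factors one at a time, we find that both $\mathscr L_\sigma(X)$ and $\mathscr L_\sigma(Z^i)$ are within $\mathrm e^{hd_{\max}}\big(h+\tfrac12h^2d_{\max}\big)u$ of $\mathscr L_y(X)$ in this norm. The claim follows because $|\sum_nf(n)\xi(n)|\le\beta\|\xi\|_r$. ∎

## References

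[1] Angelidakis H, Fotakis D, Lianeas T (2013) Stochastic congestion games with risk-averse players. *Algorithmic Game Theory (SAGT 2013)* (Springer).

[2] Attouch H (1996) Viscosity solutions of minimization problems. *SIAM J. Optim.* 6.

[3] Bar-Gera H, Boyce D, Nie Y (2012) User-equilibrium route flows and the condition of proportionality. *Transportation Res. Part B* 46.

[4] Caballé J, Pomansky A (1996) Mixed risk aversion. *J. Econom. Theory* 71.

[5] Clark S, Watling D (2005) Modelling network travel time reliability under stochastic demand. *Transportation Res. Part B* 39.

[6] Cominetti R, Scarsini M, Schröder M, Stier-Moses N (2023) Approximation and convergence of large atomic congestion games. *Math. Oper. Res.* 48. arXiv:2001.02797.

[7] Cominetti R, Scarsini M, Schröder M, Stier-Moses N. Ordinary and prophet planning under uncertainty in Bernoulli congestion games. arXiv:1903.03309.

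[8] Cominetti R, Torrico A (2016) Additive consistency of risk measures and its application to risk-averse routing in networks. *Math. Oper. Res.* 41. arXiv:1312.4193.

[9] Eeckhoudt L, Schlesinger H (2006) Putting risk in its proper place. *Amer. Econom. Rev.* 96.

[10] Hoffman AJ (1952) On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.

[11] Kimball MS (1990) Precautionary saving in the small and in the large. *Econometrica* 58.

[12] Le Cam L (1960) An approximation theorem for the Poisson binomial distribution. *Pacific J. Math.* 10.

[13] Li J, Wang Q, Feng L, Xie J, Nie Y (2024) A day-to-day dynamical approach to the most likely user equilibrium problem. arXiv:2401.08013.

[14] Lu S, Nie Y (2010) Stability of user-equilibrium route flow solutions for the traffic assignment problem. *Transportation Res. Part B* 44.

[15] Myerson RB (1998) Population uncertainty and Poisson games. *Internat. J. Game Theory* 27.

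[16] Nakayama S, Watling D (2014) Consistent formulation of network equilibrium with stochastic flows. *Transportation Res. Part B* 66.

[17] Nikolova E, Stier-Moses NE (2014) A mean-risk model for the traffic assignment problem with stochastic travel times. *Oper. Res.* 62.

[18] Ordóñez F, Stier-Moses NE (2010) Wardrop equilibria with risk-averse users. *Transportation Sci.* 44.

[19] Prakash AA, Seshadri R, Srinivasan KK (2018) A consistent reliability-based user-equilibrium problem with risk-averse users and endogenous travel time correlations: Formulation and solution algorithm. *Transportation Res. Part B* 114.

[20] Rosenthal RW (1973) A class of games possessing pure-strategy Nash equilibria. *Internat. J. Game Theory* 2.

[21] Rossi TF, McNeil S, Hendrickson C (1989) Entropy model for consistent impact-fee assessment. *J. Urban Planning Development* 115.

[22] Vardi Y (1996) Network tomography: Estimating source-destination traffic intensities from link data. *J. Amer. Statist. Assoc.* 91.

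[23] Wardrop JG (1952) Some theoretical aspects of road traffic research. *Proc. Inst. Civil Engineers, Part II* 1.

[24] Wen T, Cai C, Gardner L, Dixit V, Waller ST, Chen F (2018) A strategic user equilibrium for independently distributed origin-destination demands. *Computer-Aided Civil Infrastructure Engrg.* 33.
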